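# When Does the Classical Cramér–Rao Bound Hold on a Homogeneous Space?

Claude

*Autonomous unpublished manuscript*

**Abstract**—On a homogeneous space, the exact Cramér–Rao bound (CRB) contains a correction that depends on the estimator being bounded. We ask whether a different definition of the estimation error can restore the classical inequality $\Sigma\succeq F^{-1}$ for all models and all sufficiently concentrated unbiased estimators. This is possible if and only if the space carries a projectively flat connection, and the error can be made invariant if and only if the connection can. Otherwise, every error violates the classical inequality by an arbitrarily large factor at arbitrarily small noise. Invariant errors with the classical bound exist on spheres, $SO(3)$, $SE(2)$, and the similarity group of $\mathbb R^3$, but not on $SE(3)$. On $SO(d)$ with $d\ge4$, no error works, invariant or not. We also find the sharp anisotropy threshold for the failure, and an explicit optimal matrix bound on spheres and $SO(3)$.

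**Index Terms**—Cramér–Rao bound, homogeneous spaces, projective structures, pose estimation

## I. Introduction

The usefulness of the Cramér–Rao bound comes from the way it separates the estimator from the experiment. In the inequality
$$\Sigma\succeq F^{-1},\tag{1}$$
the covariance $\Sigma$ belongs to an arbitrary unbiased estimator, while the Fisher information $F$ depends only on the model. Since (1) is a matrix inequality, it limits the accuracy in each direction separately. This matters in problems such as pose estimation, where some directions are measured far better than others.

CRBs for manifold-valued parameters were developed in [1]–[4], and for Lie groups in [5]–[7]. Khan and Chirikjian [8] treated reductive homogeneous spaces $G/H$, replacing the Riemannian logarithm by a group-theoretic error. Their exact bound reads $\Sigma\succeq\Phi F^{-1}\Phi^\top$, where $\Phi$ is an expectation over the error of the estimator. To obtain a usable bound from inequalities of this type, one passes to the scalar variance [9] or neglects the curvature terms at small noise [5], [6], [10].

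The work [8] shows that one space can have several reasonable errors, each with its own correction. This suggests a question that does not appear to have been considered. *Is the correction forced by the space, or only by the definition of the error?* We answer it through the following contributions:

1. We determine all errors that satisfy (1) up to a constant factor. They are those that point straight at the estimate in some chart (Theorem 1).
2. We show that some error satisfies (1) exactly if and only if the space has a projectively flat connection (Theorem 2).
3. We show that curvature is negligible when the smallest standard deviation is much larger than the *cube* of the largest. This threshold is sharp wherever the projective curvature is nonzero (Theorem 3).
4. We give the optimal matrix bound for the gnomonic error on spheres and $SO(3)$. It depends on $F$ alone and neglects no terms (Theorem 4).
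5. We decide the question for common parameter spaces. In particular, no invariant error on $SE(d)$, $d\ge3$, satisfies (1) with any constant (Theorem 5).

The inequality in Lemma 2 is the argument of [3], [5], [8], applied to a general error. We use Weyl's criterion for projective flatness [11], and known results on invariant projective structures [12]–[15] supply further examples.

*Organization of the Article:* Section II states the problem, and Section III gives the exact CRB for an arbitrary error. The main results are in Section IV and are applied in Section V. The two longer proofs are in the appendices.

*Notation:* The parameter space has a fixed Riemannian metric with norm $|\cdot|$, and $\|\cdot\|$ is the operator norm. Tensors are written as matrices in an orthonormal basis unless stated otherwise. Inequality (1) does not depend on these choices. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants. Curvature is $R(u,w)=[\nabla_u,\nabla_w]-\nabla_{[u,w]}$.

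## II. Preliminaries

### A. Problem Formulation

Let $\Theta$ be a connected manifold of dimension $n$. Whenever we speak of invariance, $\Theta=G/H$ and the metric is assumed $G$-invariant. Such a metric exists if $H$ is compact.

An **error map** is a smooth map $\eta(\theta,y)\in T_\theta\Theta$, defined near the diagonal of $\Theta\times\Theta$, such that in charts
$$\eta(\theta,y)=y-\theta+O(|y-\theta|^2).$$
We take its domain small enough that each $\eta(\theta,\cdot)$ is a diffeomorphism onto its image. It is **invariant** if $\eta(g\theta,gy)=g_*\eta(\theta,y)$ for all $g\in G$. The symbol $\mathcal N$ always denotes an open neighborhood of the diagonal inside this domain.

A **model** is a family of densities $f(\cdot|\theta)$ with respect to a measure $\mu$, indexed by an open subset of $\Theta$, such that $\theta\mapsto\sqrt f$ is $C^1$ into $L^2(\mu)$. Its score is $s=2\,d\sqrt f/\sqrt f$, and $F=\mathbb E[ss^\top]$.

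An estimator $\hat\theta$ is **confined** to $\mathcal N$ if, locally in $\theta$, the pair $(\theta,\hat\theta)$ lies almost surely in a fixed compact subset of $\mathcal N$. We abbreviate $\eta(\theta,\hat\theta)$ to $\eta$. The estimator is **unbiased** if $\mathbb E[\eta]=0$ at every parameter of the model, and then $\Sigma=\mathbb E[\eta\eta^\top]$.

**Definition 1.** Let $\kappa>0$. An error map is **$\kappa$-classical** if there is an $\mathcal N$ such that
$$\Sigma\succeq\kappa F^{-1}$$
for every model and every unbiased estimator confined to $\mathcal N$, wherever $F$ is invertible. It is **classical** if this holds with $\kappa=1$.

Confinement corresponds to the concentration assumption used for the horizontal lift in [8]. Since $\mathcal N$ may be as small as we like, a failure of Definition 1 cannot be attributed to large errors or to the cut locus.

### B. Some Error Maps

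*Example 1 (Logarithms):* Every torsion-free connection $\nabla$ defines the error map $\log^\nabla_\theta y$. The Levi-Civita connection gives the error of [3]. Given a reductive decomposition $\mathfrak g=\mathfrak h\oplus\mathfrak m$, the error of [8] sends $(gH,\,g\exp(Y)H)$ to $d\pi_g(gY)$, where $Y\in\mathfrak m$ and $\pi:G\to G/H$ is the projection. On a Lie group it is $\log(g^{-1}\hat g)$, read in the left-invariant frame.

*Example 2 (Gnomonic Error):* On a sphere of curvature $K$, let $y$ lie at distance $r<\pi/(2\sqrt K)$ from $\theta$ in the unit direction $u$, and set
$$\eta(\theta,y)=K^{-1/2}\tan(\sqrt K\,r)\,u.\tag{2}$$
The formula also applies to $SO(3)$, with $K=1/4$ and rotation angle $r<\pi$. There it is twice the Gibbs vector, a familiar error in attitude filtering [16].

### C. Projectively Flat Connections

A torsion-free connection is **projectively flat** if every point has a chart in which the geodesics are straight lines, up to parametrization. Equivalently, in that chart,
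$$\nabla_wX=\partial_wX+\gamma(w)X+\gamma(X)w\tag{3}$$
for a one-form $\gamma$.

The *projective curvature vanishes* at a point if there is a bilinear form $P$ at that point with
$$R(u,w)v=P(w,v)u-P(u,v)w+\big(P(w,u)-P(u,w)\big)v.\tag{4}$$
Weyl's theorem [11] states that, for $n\ge3$, a torsion-free connection is projectively flat if and only if (4) holds everywhere. By Beltrami's theorem, a Levi-Civita connection is projectively flat if and only if the metric has constant sectional curvature.

## III. The Exact CRB for an Arbitrary Error

Every error map determines a connection, whether or not it was built from one.

**Lemma 1 (Connection of an Error Map).** *There is a unique connection $\nabla$ such that $J:=-\nabla\eta(\cdot,y)$, viewed as a function of $\theta$ and $v=\eta(\theta,y)$, satisfies*
$$J(v)=I+Q(v,v)+O(|v|^3)\tag{5}$$
*for a symmetric bilinear matrix-valued map $Q=Q_\theta$. This connection is torsion-free, it is invariant if $\eta$ is, and*
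$$R(u,w)v=2Q(u,v)w-2Q(w,v)u.\tag{6}$$

*Proof.* In a chart, put $z=y-\theta$ and write $\eta=z+\frac12\Gamma_\theta(z,z)+O(|z|^3)$ with $\Gamma$ symmetric. A connection with Christoffel symbols $\tilde\Gamma$ gives
$$\nabla_w\eta=-w+(\tilde\Gamma-\Gamma)(w,z)+O(|z|^2).$$
Thus (5) holds exactly when $\tilde\Gamma=\Gamma$. Uniqueness implies chart independence and invariance.

Differentiating (5) with $y$ fixed gives $(\nabla_u\nabla\eta)w=2Q(u,\eta)w+O(|\eta|^2)$. Subtracting the same expression with $u$ and $w$ interchanged gives $R(u,w)\eta$. The terms linear in $\eta$ yield (6). ∎

The remainder in (5) is locally uniform in $\theta$. By the geodesic equation, the connection of $\log^\nabla$ is $\nabla$ itself. For an unbiased estimator, we define $\Phi=\mathbb E[J(\eta)]$.

**Lemma 2 (Exact CRB and Its Sharpness).**

1. *If an unbiased estimator is confined to $\mathcal N$ and $\Phi$ is invertible, then $\Sigma$ and $F$ are invertible and*
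$$F\succeq\Phi^\top\Sigma^{-1}\Phi,\qquad\text{equivalently}\qquad\Sigma\succeq\Phi F^{-1}\Phi^\top.\tag{7}$$
2. *Let $\nu$ be a compactly supported law on $\{\eta(\theta_0,y):(\theta_0,y)\in\mathcal N\}$ with mean zero and invertible covariance. There is a model on all of $\Theta$, with an unbiased estimator confined to $\mathcal N$, such that at $\theta_0$ the error has law $\nu$ and $F=\Phi^\top\Sigma^{-1}\Phi$.*

*Proof.* Work in a chart, and multiply $\eta$ by a smooth cutoff equal to one near the confining compact set. Then $\theta\mapsto\eta(\theta,\hat\theta(\cdot))$ is $C^1$ into $L^\infty(\mu)$, while $\theta\mapsto f$ is $C^1$ into $L^1(\mu)$. Differentiating $\mathbb E[\eta]=0$ and using $\mathbb E[\Gamma(w,\eta)]=0$ gives $\mathbb E[\eta s^\top]=\Phi$. Hence
$$\begin{bmatrix}\Sigma&\Phi\\ \Phi^\top&F\end{bmatrix}\succeq0.$$
This forces $\ker F\subseteq\ker\Phi$ and $\ker\Sigma\subseteq\ker\Phi^\top$. Part 1 follows by Schur complements.

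For part 2 we use a linear tilt, as in the construction of submodels in [17, Ch. 25]. Transport $\nu$ to $\Theta$ by $\eta(\theta_0,\cdot)^{-1}$. Let $m_\theta$ and $C_\theta$ be the mean and covariance of $\eta(\theta,y)$ under $\nu$. For $\theta$ near $\theta_0$,
$$f(y|\theta)=1-m_\theta^\top C_\theta^{-1}\big(\eta(\theta,y)-m_\theta\big)$$
is a positive density with respect to $\nu$. The estimator $\hat\theta=y$ has mean error $m_\theta-C_\theta C_\theta^{-1}m_\theta=0$. At $\theta_0$ we have $m=0$ and $\nabla m=-\Phi$. Therefore $s=\Phi^\top\Sigma^{-1}\eta$, which gives the stated $F$.

Such local models exist around every point. Choose a countable, locally finite cover by open sets $U_i$ carrying them, with the above model on $U_0$ and $\theta_0\notin U_i$ for $i\ne0$. Take smooth $\chi_i\ge0$ supported in $U_i$ with $\sum\chi_i^2=1$. Observe $i$ with probability $\chi_i(\theta)^2$, and then observe $y$ from the $i$th model. In this global model $\hat\theta=y$ is unbiased and confined, and nothing has changed near $\theta_0$. ∎

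## IV. The Classical Cramér–Rao Bound

In this section $n\ge3$. Definition 1 is preserved when $\mathcal N$ shrinks, so we may assume $\|J-I\|\le1/2$ on $\mathcal N$. Then $\Phi$ is invertible, and (7) gives
$$\Sigma^{1/2}F\Sigma^{1/2}\succeq(I+\Delta)^\top(I+\Delta)\succeq I+\Delta+\Delta^\top,\qquad\Delta:=\Sigma^{-1/2}(\Phi-I)\Sigma^{1/2}.\tag{8}$$
The inequality $\Sigma\succeq\kappa F^{-1}$ says that the left side is at least $\kappa I$. The difficulty is that $\Delta$ can be large even when $\Phi-I$ is small.

### A. Which Errors Satisfy the Bound

**Theorem 1 (Characterization of Errors).** *The following are equivalent:*

1. *$\eta$ is $\kappa$-classical for some $\kappa>0$.*
2. *$\eta$ is $\kappa$-classical for every $\kappa\in(0,1)$.*
3. *Near the diagonal, there are a scalar $a$ and a vector $\alpha$, depending on $(\theta,v)$, with*
$$J(v)=aI+v\alpha^\top.\tag{9}$$
4. *$\eta$ is **straight**: every point has a chart in which $\eta(\theta,y)$ is a scalar multiple of $y-\theta$ for all $\theta,y$.*

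*These conditions imply that the connection of $\eta$ is projectively flat.*

*Proof.* See Appendix A. ∎

The role of (9) is explained by the next estimate, which does not involve the condition number of $\Sigma$.

**Lemma 3.** *Let $D=aI+\eta\alpha^\top$ be a random matrix with $\|D\|\le C|\eta|^2$, and suppose $\Sigma=\mathbb E[\eta\eta^\top]$ is invertible. Then*
$$\|\Sigma^{-1/2}\,\mathbb E[D]\,\Sigma^{1/2}\|\le3C\operatorname{tr}\Sigma.$$

*Proof.* Since $a$ is an eigenvalue of $D$, we have $|a|\le C|\eta|^2$. Hence $|\alpha|\le2C|\eta|$, where we take $\alpha=0$ if $\eta=0$. The term $aI$ contributes at most $C\operatorname{tr}\Sigma$. For unit vectors $x,x'$, the variable $x^\top\Sigma^{-1/2}\eta$ has second moment one. By Cauchy–Schwarz,
$$\big|\mathbb E[(x^\top\Sigma^{-1/2}\eta)(\alpha^\top\Sigma^{1/2}x')]\big|\le2C(\operatorname{tr}\Sigma)^{1/2}\|\Sigma\|^{1/2}\le2C\operatorname{tr}\Sigma.\qquad∎$$

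**Corollary 1 (The Usual Errors).** *The Riemannian logarithm is $\kappa$-classical for some $\kappa$ if and only if the sectional curvature is constant. The error $\log(g^{-1}\hat g)$ on a Lie group is $\kappa$-classical for some $\kappa$ if and only if*
$$[X,[X,Y]]\in\operatorname{span}(X,Y)\quad\text{for all }X,Y\in\mathfrak g.\tag{10}$$

*Proof.* The logarithm of a projectively flat connection is straight. The first claim therefore follows from Theorem 1 and Beltrami's theorem.

On a Lie group, the derivative of the logarithm [8, Lemma 4] gives
$$J(X)=\tfrac12\operatorname{ad}_X\coth\big(\tfrac12\operatorname{ad}_X\big)=I+\tfrac1{12}\operatorname{ad}_X^2+\cdots,$$
a power series in $\operatorname{ad}_X^2$. The matrices $aI+X\alpha^\top$ form an algebra that depends only on the line $\mathbb RX$. So (9) holds near zero if and only if each $\operatorname{ad}_X^2$ lies in this algebra, which is (10). ∎

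Condition (10) holds for $SO(3)$ and $SE(2)$. It fails for $SE(3)$: take $X$ to be rotation about the third axis and $Y$ translation along $(1,0,1)$. The affine-invariant logarithm on $d\times d$ positive definite matrices also fails for $d\ge2$, since the curvature is not constant.

### B. Which Spaces Satisfy the Bound

**Theorem 2 (Characterization of Spaces).** *The following are equivalent:*

1. *$\Theta$ has a classical error map.*
2. *$\Theta$ has a $\kappa$-classical error map for some $\kappa>0$.*
3. *$\Theta$ has a projectively flat connection.*

*On $G/H$, the equivalence also holds with the word "invariant" added to all three statements.*

*Proof.* Clearly 1 implies 2. Theorem 1 and Lemma 1 show that 2 implies 3.

Assume 3, and let $v=\log^\nabla_\theta y$. This error is straight, so its matrix $J_0=I+Q_0(v,v)+O(|v|^3)$ has the form (9). Choose a smooth function $C$ on $\Theta$, constant in the invariant case, with $\|Q_0(v,v)\|\le(C-1)|v|^2$. Define
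$$\eta=(1+3C|v|^2)\,v.\tag{11}$$
This error has the same connection, and it is invariant if $\nabla$ is. Its matrix is
$$J=(1+3C|v|^2)J_0-v\;d_\theta(3C|v|^2),$$
which again has the form (9). Since $d_\theta(3C|v|^2)=-6Cv^\top+O(|v|^2)$, we obtain
$$J=I+3C|\eta|^2I+6C\eta\eta^\top+D,\qquad D=Q_0(\eta,\eta)+O(|\eta|^3).\tag{12}$$
Here $D$ has the form required in Lemma 3, and $\|D\|\le C|\eta|^2$ on a sufficiently small $\mathcal N$. Consequently
$$\Delta=3C(\operatorname{tr}\Sigma)I+6C\Sigma+\Sigma^{-1/2}\,\mathbb E[D]\,\Sigma^{1/2}$$
satisfies $\Delta+\Delta^\top\succeq0$. Now (8) gives $\Sigma\succeq F^{-1}$. ∎

**Remark 1.** The construction also works for $n=2$. Every surface has a metric of constant curvature, so surfaces always have classical errors.

**Remark 2 (Variance).** The obstruction concerns the matrix inequality only. For any connection, (12) gives $\Phi+\Phi^\top\succeq2I$, and hence $\Phi^\top\Phi\succeq I$. By (7), the error (11) satisfies $\operatorname{tr}\Sigma\ge\operatorname{tr}F^{-1}$ on every manifold, for small $\mathcal N$.

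### C. When Curvature Can Be Neglected

Let $\sigma_+^2$ and $\sigma_-^2$ be the largest and smallest eigenvalues of $\Sigma$.

**Theorem 3 (Cubic Threshold).** *Fix an error map, a point $\theta_0$, and a sufficiently small $\mathcal N$.*

1. *There is a constant $C_1$ such that every unbiased estimator confined to $\mathcal N$ satisfies, at $\theta_0$,*
$$\Sigma\succeq\big(1-C_1\sigma_+^3/\sigma_-\big)F^{-1}.$$
2. *Suppose the projective curvature of $\nabla$ does not vanish at $\theta_0$. For all small $\sigma$ and all $0<\tau\le\sigma^3$, there are a model, such an estimator, and a covector $\lambda\neq0$ with $\sigma_+\asymp\sigma$, $\sigma_-\asymp\tau$, and*
$$\lambda^\top\Sigma\lambda\le2(\tau/\sigma^3)^2\,\lambda^\top F^{-1}\lambda.$$

*Proof.* By (5), $\|\Phi-I\|=O(\sigma_+^2)$. Thus $\|\Delta\|=O(\sigma_+^3/\sigma_-)$, and part 1 follows from (8).

For part 2, Lemma 4 in Appendix A gives a plane $\Pi$ and a nonzero $v\in\Pi$ such that $Q(v,v)\Pi\not\subseteq\Pi$. Choose $w\in\Pi\setminus\mathbb Rv$ with $Q(v,v)w\notin\Pi$. Put $e_1=v$, $e_2=tw$, and $A=Q(e_1,e_1)+Q(e_2,e_2)$. Fix $t>0$ small enough that $e_3:=Ae_2\notin\Pi$. Complete $e_1,e_2,e_3$ to a basis and work in that basis. This affects $\sigma_\pm$ only by bounded factors.

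Let $\xi$ have a fixed smooth, compactly supported density with mean zero and identity covariance. Apply part 2 of Lemma 2 to the law of $(\sigma\xi_1,\sigma\xi_2,\tau\xi_3,\dots,\tau\xi_n)$. Then $\Phi=I+\sigma^2A+O(\sigma^3)$, so $(\Phi^{-1})_{32}=-\sigma^2+O(\sigma^3)$. From $F^{-1}=\Phi^{-1}\Sigma\Phi^{-\top}$,
$$(F^{-1})_{33}\ge\sigma^2(\Phi^{-1})_{32}^2\ge\sigma^6/2,$$
whereas $\Sigma_{33}=\tau^2$. ∎

Part 1 confirms the usual practice of dropping curvature when the covariance shrinks with a fixed shape. Part 2 shows that small noise alone does not justify it.

## V. Applications

### A. An Optimal Bound for Directions and Rotations

For the gnomonic error, the estimator can be eliminated from (7) without loss. No smallness assumption is needed: on $SO(3)$, the error may be any rotation bounded away from a half-turn.

**Theorem 4 (CRB on Spheres and $SO(3)$).** *For the error (2), let $\mathcal N=\{r<\pi/(2\sqrt K)\}$. If a model has an unbiased estimator confined to $\mathcal N$, then $F\succeq4KI$ and*
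$$\Sigma\succeq B(F):=4\Big(F^{1/2}+(F-4KI)^{1/2}\Big)^{-2}\succeq F^{-1}.\tag{13}$$
*For every $\theta_0$ and $F_0\succeq4KI$, some model and some such estimator have $F=F_0$ and $\Sigma=B(F_0)$ at $\theta_0$.*

*Proof.* On the unit sphere, $\eta=y/\langle\theta,y\rangle-\theta$. Differentiating along $w\perp\theta$ and projecting onto $\theta^\perp$ gives $-w-\eta\langle\eta,w\rangle$. After rescaling, $J=I+K\eta\eta^\top$, so $\Phi=I+K\Sigma$. The same holds on $SO(3)=S^3/\{\pm1\}$. By Lemma 2,
$$F\succeq\Sigma^{-1}+2KI+K^2\Sigma\succeq4KI.\tag{14}$$

Set $B_0=0$ and $B_{j+1}=(F-2KI-K^2B_j)^{-1}$. If $\Sigma\succeq B_j$, then (14) gives
$$0\prec\Sigma^{-1}\preceq F-2KI-K^2B_j,$$
so $B_{j+1}$ exists and $\Sigma\succeq B_{j+1}$. Each $B_j$ is a function of $F$. On an eigenspace of $F$ with eigenvalue $\varphi$, the iteration increases to the smaller root of $b^{-1}+2K+K^2b=\varphi$. That root is $4(\sqrt\varphi+\sqrt{\varphi-4K})^{-2}$, which proves (13).

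Finally, $\eta(\theta_0,\cdot)$ maps onto the whole tangent space. Part 2 of Lemma 2, applied to a law with covariance $B(F_0)$, gives equality in the first inequality of (14). Hence $F=F_0$. ∎

### B. Spaces With and Without a Classical Error

An invariant class of connections with the same unparametrized geodesics contains an invariant connection, namely the unique torsion-free one that preserves the Riemannian volume density. By Theorem 2, $G/H$ therefore has an invariant classical error whenever it equivariantly covers an open orbit in $\mathbb{RP}^n$.

Examples are the positive definite matrices, and $SL(d,\mathbb R)$ acting on the projective space of $d\times d$ matrices. Another is the similarity group of $\mathbb R^3$. Write a similarity as $x\mapsto c\,qxq^{-1}+t$, with $c>0$, a unit quaternion $q$, and an imaginary quaternion $t$. It acts on $\mathbb{RP}^7=(\mathbb H^2\setminus\{0\})/\mathbb R^\times$ by
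$$[a,b]\mapsto[qa,\;cqb+tqa].$$
The point $[1,1]$ has trivial stabilizer, so its orbit is open.

Known classifications now acquire a statistical meaning. Every Lie group of dimension at most five has a left-invariant flat projective structure [15]. A real simple Lie group has one exactly when its Lie algebra is $\mathfrak{sl}(d,\mathbb R)$ or $\mathfrak{sl}(d,\mathbb H)$ [12]–[14]. By Theorem 2, these are exactly the simple groups with a left-invariant classical error.

On compact spaces, the obstruction can be topological.

**Corollary 2 (Compact Spaces).** *Let $\Theta$ be compact with finite fundamental group, and let $n\ge3$. It has a $\kappa$-classical error map for some $\kappa$ if and only if it has a projectively flat connection, and in that case its universal cover is $S^n$. In particular, no error map on the following spaces is $\kappa$-classical:*

- *$SO(d)$ for $d\ge4$;*
- *$SO(3)^N$ and $(S^2)^N$ for $N\ge2$;*
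- *the Grassmannian of $k$-planes in $\mathbb R^d$ for $2\le k\le d-2$.*

*Proof.* A simply connected projectively flat manifold has a developing map, which is a local diffeomorphism into $S^n$ [18]. On a compact manifold this map is a covering, hence a diffeomorphism. Each listed space has dimension at least four and nonzero $\pi_2$ or $\pi_3$, so it is not covered by a sphere. ∎

Thus the classical bound can be restored for one attitude or one direction of arrival, but not for two estimated jointly.

### C. Pose Estimation

**Theorem 5 (Rigid Motions).** *Let $d\ge3$, and let $H$ be a proper closed subgroup of $SO(d)$. If $d$ is odd or $H$ is trivial, then no invariant error map on $SE(d)/H$ is $\kappa$-classical for any $\kappa>0$.*

*Proof.* See Appendix B. ∎

This settles the question for the parameter spaces of the landmark problem in [8], after inversion is used to exchange left and right cosets. With one landmark the space is $\mathbb R^3$, which has an invariant classical error. With two landmarks it is $SE(3)/SO(2)$, and with three non-collinear landmarks it is $SE(3)$. Neither has one.

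Theorem 5 tests an error against all models. For the logarithmic error, the failure already occurs in the standard noise model on $SE(3)$.

***Example 3.** A Noisy Pose Measurement.* Observe $\hat g=g\exp(\omega,\rho)$, with independent rotational noise $\omega$ and translational noise $\rho\sim N(0,S)$. Let $\omega$ have a symmetric density whose square root is smooth and compactly supported in $|\omega|<\pi$. Then $\hat g$ is unbiased for $\log(g^{-1}\hat g)$.

The translation part of $\exp(\omega,\rho)$ is $V_\omega\rho$, where $V_\omega=\int_0^1\exp(t\omega^\wedge)\,dt$. Translating $g$ by $tw$ in its own frame leaves $\omega$ unchanged and replaces $\rho$ by $\rho-tV_\omega^{-1}w$. The score in this direction is $\rho^\top S^{-1}V_\omega^{-1}w$. Since $\Sigma$ is block diagonal, the inequality $F\succeq\kappa\Sigma^{-1}$ requires
$$\kappa\le\frac{\mathbb E\big[w^\top V_\omega^{-\top}S^{-1}V_\omega^{-1}w\big]}{w^\top S^{-1}w}.\tag{15}$$
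The ratio is unchanged by scaling $S$, so the translational noise may be arbitrarily small.

Put $h(\phi)=\frac\phi2\cot\frac\phi2$ and fix a small $\phi_0>0$. Take $w=(1,0,1)^\top$ and $\lambda=(1,0,-h(\phi_0))^\top$. Let $S^{-1}$ approach $\lambda\lambda^\top$ up to scale, and let $\omega$ approach a pure yaw $(0,0,\phi)$ in distribution. The ratio in (15) tends to
$$\frac{\mathbb E\big[(h(\phi)-h(\phi_0))^2\big]}{(1-h(\phi_0))^2}.$$
For $\phi=\pm\phi_0$, this is zero.

Alternatively, let $\phi$ be Gaussian with variance $\phi_0^2/3$, truncated at a fixed angle. Since $h(\phi)=1-\phi^2/12+O(\phi^4)$, the ratio tends to $1-\frac23+\frac13=\frac23$ as $\phi_0\to0$. So even for arbitrarily small Gaussian noise, the variance in some direction can be about a third below the classical bound.

## VI. Conclusion

Whether the classical matrix CRB can be restored on a parameter space is decided by projective flatness. When the condition holds, the explicit error (11) satisfies the bound exactly. When it fails, every error violates the bound by an unbounded factor, and Theorem 3 identifies the anisotropy at which this begins.

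The models that prove necessity for general errors are not equivariant. It remains open whether the classification changes if only equivariant models, such as the one in Example 3, are admitted.

## Appendix A: Proof of Theorem 1

Let $n\ge3$ and $v\ne0$. A matrix preserves every plane containing $v$ if and only if it has the form $aI+v\alpha^\top$. Indeed, a matrix preserving these planes preserves their intersection $\mathbb Rv$. It then preserves every line of the quotient by $\mathbb Rv$, so it acts there as a scalar. The converse is immediate.

**Lemma 4.** *Suppose that, at some point, $Q(v,v)$ preserves every plane containing $v$, for every $v\neq0$. Then the projective curvature vanishes at that point.*

*Proof.* Write $Q(v,v)=q(v)I+v\beta(v)^\top$. For distinct indices $i,j,k$, this gives the polynomial identity
$$v_k\,Q(v,v)_{ij}=v_i\,Q(v,v)_{kj}.$$
Hence $v_i$ divides the quadratic polynomial $Q(v,v)_{ij}=v_i\beta_j(v)$, and $\beta$ agrees with a linear map on a dense set. By continuity, we may take $\beta$ linear and $q$ quadratic.

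Write $\beta(v,w)=\beta(v)^\top w$, and let $q(u,v)$ be the symmetric bilinear form of $q$. Polarization gives
$$2Q(u,v)w=2q(u,v)w+\beta(v,w)u+\beta(u,w)v.$$
Substitution in (6) yields (4) with $P(w,v)=\beta(v,w)-2q(w,v)$. ∎

*Proof of Theorem 1.* Clearly 2 implies 1.

*1 implies 3.* Shrink $\mathcal N$ so that $\|J-I\|\le1/2$. Fix $\theta$ and an open ball about zero in $T_\theta\Theta$ consisting of errors allowed by $\mathcal N$. Its radius can be chosen locally uniformly in $\theta$. Let $v\ne0$ lie in this ball, and let $\Pi=\operatorname{span}(v,w)$ be a plane.

For small $t>0$, let $\nu_t$ give masses proportional to $t,\frac12,\frac12$ to the points
$$v,\qquad-t(v+w),\qquad-t(v-w).$$
This law has mean zero, and its covariance has range $\Pi$. Convolve it with a narrow, centered, smooth bump and apply part 2 of Lemma 2. In the resulting model $F^{-1}=\Phi^{-1}\Sigma\Phi^{-\top}$, so condition 1 gives
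$$\Phi\Sigma\Phi^\top\succeq\kappa\Sigma.$$

Let the width of the bump tend to zero. The inequality persists for the moments of $\nu_t$. Comparing ranges gives $\Pi\subseteq\Phi\Pi$, and hence $\Phi\Pi=\Pi$. By (5),
$$(1+t)\Phi=I+tJ(v)+O(t^2).$$
Thus $J(v)=\lim_{t\to0}\big((1+t)\Phi-I\big)/t$ preserves $\Pi$. Since $\Pi$ was an arbitrary plane containing $v$, (9) follows.

*3 implies 2.* Apply Lemma 3 to $D=J-I$, with a locally bounded $C$ supplied by (5). Then (8) gives
$$\Sigma\succeq(1-6C\operatorname{tr}\Sigma)F^{-1}.$$
It suffices to choose $\mathcal N$ so that $6C|\eta|^2\le1-\kappa$ on it.

*3 implies 4 and projective flatness.* The matrix $Q(v,v)=\lim_{t\to0}t^{-2}(J(tv)-I)$ preserves every plane containing $v$. By Lemma 4 and Weyl's theorem, $\nabla$ is projectively flat.

Take a chart in which (3) holds, fix $y$, and consider the vector field $X=\eta(\cdot,y)$. By (9), $\nabla_XX$ is a multiple of $X$. By (3), so is $\partial_XX$. Each nonconstant integral curve of $X$ therefore lies on a straight line.

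For $\theta$ and $y$ in a sufficiently small ball, $\langle X,y-\theta\rangle\ge\frac12|y-\theta|^2$ in the Euclidean metric of the chart. Hence, after shrinking the ball once more, the integral curve from $\theta$ converges to $y$. Its line contains $y$, so $X(\theta)$ is a multiple of $y-\theta$.

*4 implies 3.* In the given chart write $\eta=bz$, where $z=y-\theta$ and $b$ is smooth off the diagonal. The quadratic term $\Gamma(z,z)$ is also parallel to $z$, so $z_k\Gamma(z,z)_i=z_i\Gamma(z,z)_k$. Divisibility gives $\Gamma(z,z)=2\gamma(z)z$ with $\gamma$ linear, which is (3). Therefore
$$\nabla_w\eta=\big(\gamma(\eta)-b\big)w+\big(\partial_wb/b+\gamma(w)\big)\eta,$$
and $J$ has the form (9). ∎

## Appendix B: Proof of Theorem 5

By Theorem 2, it suffices to exclude an invariant projectively flat connection on $SE(d)/H$. Suppose one exists. We begin with the standard passage to a linear representation [12].

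In a chart satisfying (3), the flows generated by $\mathfrak g=\mathfrak{se}(d)$ send lines to lines. They are therefore restrictions of projective transformations of $\mathbb{RP}^n$. This gives a representation of $\mathfrak g$ on $V=\mathbb R^{n+1}$ and a vector $u_0$, representing $eH$, such that
$$\mathfrak gu_0+\mathbb Ru_0=V,\qquad\{X\in\mathfrak g:Xu_0\in\mathbb Ru_0\}=\mathfrak h.\tag{16}$$
The representation integrates to $L\ltimes T$, where $L=\mathrm{Spin}(d)$ and $T=\mathbb R^d$. Denote their Lie algebras by $\mathfrak l$ and $\mathfrak t$.

*Step 1: Translations act unipotently.* The weights of $\mathfrak t$ on $V\otimes\mathbb C$ form a finite set that is invariant under the connected group $L$. Each weight is therefore rotation invariant, and hence zero. So $\mathfrak t$ acts by commuting nilpotent matrices, and $W=\mathfrak tV$ is a proper invariant subspace.

Choose an $L$-invariant inner product on $V$, and let $p$ be the orthogonal projection onto $V_1=W^\perp$. Then $p$ commutes with $L$ and is constant on $T$-orbits. By (16), $u_0\notin W$. Normalize $u_0$ so that $u_1=pu_0$ has length one.

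*Step 2: The orbit of $u_0$ contains $u_1$.* By (16), the orbit $\mathcal O=\mathbb R_{>0}LTu_0$ is open. Orbits of a connected unipotent group in a real vector space are closed, by the Chevalley–Rosenlicht theorem [19, Sec. 3.1]. Since $L$ is compact, $LTu_0$ is closed as well. Thus
$$\mathcal O=\{u\notin W:\ u/|pu|\in LTu_0\}$$
is both open and closed in $V\setminus W$. It therefore contains the connected set $u_0+W$, and in particular $u_1$.

*Step 3: Structure at $u_1$.* By Step 2, the stabilizer of the line $\mathbb Ru_1$ in $\mathfrak g$ is conjugate to $\mathfrak h$. It also contains $\mathfrak h$: elements of $\mathfrak h\subset\mathfrak l$ are skew-symmetric and preserve $\mathbb Ru_0$, so they annihilate $u_0$ and $pu_0$. The stabilizer therefore equals $\mathfrak h$, and (16) holds with $u_1$ in place of $u_0$.

Since $\mathbb Ru_1+\mathfrak lu_1\subseteq V_1$ and $\mathfrak tu_1\subseteq W$, both inclusions are equalities. Consequently
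$$\dim V_1=1+\dim\mathfrak l-\dim\mathfrak h\ge2.$$
The orbit $Lu_1$ is open and closed in the unit sphere of $V_1$, so it is the whole sphere.

For $u\in V_1$, define $M_u:\mathfrak t\to W$ by $M_uX=Xu$. The map $M_{u_1}$ is onto, and it is injective because $\mathfrak t\cap\mathfrak h=0$. By $L$-equivariance, $M_u$ is an isomorphism for every unit $u\in V_1$.

*Step 4: The contradiction.* In fixed bases, $\det M_u$ is a nowhere vanishing continuous function on a connected sphere, and $\det M_{-u}=(-1)^d\det M_u$. This is impossible if $d$ is odd.

If $H$ is trivial and $d\ge4$, the orbit map $L\to Lu_1$ is a covering of a sphere of dimension $d(d-1)/2\ge6$. This is impossible because $\pi_3(\mathrm{Spin}(d))\ne0$. ∎
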